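# Prompt Tuning Transformers to Reverse Linearly Memorized Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Lin [2025] showed that a frozen Transformer can memorize $n$ labels with $\tilde O(\sqrt n)$ prompt tokens and $\tilde O(\sqrt n)$ generation steps. Their construction needs numbers of very high precision. At low precision, extra steps cannot shorten a prompt that must carry all the labels itself. We show that a trade-off reappears when the backbone already stores the data in the opposite direction, and we determine it. The backbone holds a permutation $x\mapsto\pi(x)$ of $n$ entities, and the prompt must make it answer $y\mapsto\pi^{-1}(y)$. We assume causal attention, fixed-point prompts and memory weights, and storage that is linear in the embeddings of the answers, as in a key–value feed-forward layer. All other components are arbitrary but independent of $\pi$. When the embedding size, depth, precision and query length are polylogarithmic, constant accuracy on a random permutation with $M$ prompt tokens and $K$ steps requires $(M+1)K=\tilde\Omega(n)$. A four-layer Transformer running Hellman's algorithm is exact with $MK\le 2n$. The lower bound allows a layer to read all stored facts in superposition. To prove it, we extend Yao's bound for permutation inversion, up to polylogarithmic factors, from single lookups to adaptive linear queries under any encoding of polylogarithmic length.

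## 1 Introduction

Prompt tuning adapts a frozen model by learning a few input vectors [Lester et al., 2021]. Wang and Lin [2025] measured its power by the number of examples it can fit exactly. They found that prompt length can be exchanged for generation time: $\tilde O(n)$ tokens suffice with $\tilde O(1)$ steps, and $\tilde O(\sqrt n)$ tokens suffice with $\tilde O(\sqrt n)$ steps. Their backbone knows nothing about the data, and they leave the interaction with pretraining open.

**Storage or retrieval?** Their shorter prompt packs about $\sqrt n$ labels into each token. With $b$-bit numbers, such compression is impossible beyond a factor of order $b$, however long the model runs. A short prompt can then fit many labels only if they are compressible or the backbone knows something about them. The second case is the reason for using a pretrained model. It raises a quantitative question: how long must a prompt be to make stored knowledge usable in a new way?

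We study a well-known instance. A model trained on "$A$ is $B$" often cannot retrieve $A$ from $B$ [Berglund et al., 2024, Allen-Zhu and Li, 2023]. The reversed dataset contains no new information, so counting bits gives no lower bound on its prompt length. At one extreme, the prompt lists all reversed facts. At the other, the model tries all $n$ candidates during generation.

**Lookup or superposition?** If each step consulted a single fact, the best compromise would follow from classical results of Hellman [1980] and Yao [1990]. A feed-forward layer can do more. It returns a weighted sum of *all* stored values, and a soft prompt can steer the weights. The model might therefore test many candidates at once, as in binary search, especially if the value embeddings were designed for this purpose. Yao's argument needs most entries to remain unread, so it does not exclude such strategies. We prove that they gain at most a factor polynomial in the bit length of one layer output.

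**Main Contributions**

- We bound the reversal accuracy of every prompt in every causal Transformer with fixed-point prompts and linear memory (Theorem 3.1). With polylogarithmic embedding size, depth, precision and query length, constant accuracy on most permutations requires $(M+1)K=\tilde\Omega(n)$.
- We match this bound for all $K\le n$ by implementing Hellman's algorithm with ReLU or Softmax attention and prompt entries in $\{0,\pm1,\pm2\}$ (Proposition 3.2). Thus $\sqrt n$ tokens with $\sqrt n$ steps is an optimal point for reversal, up to logarithmic factors.
- We prove that inverting a random permutation with $S$ bits of arbitrary advice and $T$ adaptive linear queries requires $ST=\Omega(n/w^4)$, where values and query answers have $w$ bits (Theorem 4.1). This is the main technical result.

### 1.1 Related Works

**Theoretical Understanding of Prompt Tuning** Wang et al. [2023] and Petrov et al. [2024] studied the expressive power and structural limits of prompts. Nakada et al. [2025] made prompts emulate ReLU networks. Wang and Lin [2025] combined this with the bit extraction method of Vardi et al. [2022]. Hsu and Lai [2026] proved approximation results for random backbones. Meyer et al. [2025, 2026] limited prompt capacity by counting the outputs that one backbone can reach. Such counting does not apply when the backbone itself determines the desired labels.

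**Theoretical Understanding of Factual Recall** Linear storage goes back to correlation matrix memories [Kohonen, 1972]. It underlies the key–value view of feed-forward layers [Geva et al., 2021] and analyses of recall in Transformers [Bietti et al., 2023, Nichani et al., 2025]. Ravfogel et al. [2026] showed that generation lets a small model reuse its memory for multi-hop queries. Zhu et al. [2024] explained the reversal curse through the training dynamics of bilinear and one-layer models. We ask what a prompt can do after the facts have been stored, at any depth and regardless of how the prompt is found.

**Time–Space Trade-offs** For single lookups, permutation inversion satisfies $ST=\tilde\Theta(n)$ [Hellman, 1980, Yao, 1990]. Chawin et al. [2020] proved lower bounds for inverting random functions when the *advice* is linear in the table. Our advice is unrestricted, and our *queries* are linear in an arbitrary encoding of the table. Quantum queries, a different extension of lookups, were treated by Chung et al. [2020] and Akshima et al. [2025]. To our knowledge, Theorem 4.1 is the first bound of this kind for linear queries with arbitrary advice.

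Our proof borrows three ideas. We remove advice by solving many instances, as in Aaronson [2005] and Chung et al. [2020]. We compare permutations with a table that has several preimages of the target, as in Nayak [2011]. We also use the cut-and-paste principle of communication complexity [Bar-Yossef et al., 2004]. The new steps are a signed form of that principle for cosets, its combination with additive relations among the embeddings, and an induction over partly corrupted tables.

## 2 Preliminaries

### 2.1 Transformers with Linear Memory

Let $n\ge2$. The stored facts form a permutation $\pi$ of $[n]$, and each answer $y$ has an embedding $\boldsymbol v(y)\in\mathbb R^D$. A backbone with $L$ layers is

$$\boldsymbol T_\pi=\mathcal F_{FF}^{(L)}\circ\mathcal F_{SA}^{(L)}\circ\cdots\circ\mathcal F_{FF}^{(1)}\circ\mathcal F_{SA}^{(1)} .$$

**Self-attention layer:** $\mathcal F_{SA}$ may be any causal map on sequences in $\mathbb R^D$. That is, its $t$-th output is a function of its first $t$ inputs. This includes masked Softmax and ReLU attention with any heads, normalization and positional encoding.

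**Feed-forward layer:** $\mathcal F_{FF}$ acts on each position by

$$\mathcal F_{FF}(\boldsymbol h)=\boldsymbol g(\boldsymbol h)+\sum_{i=1}^n\boldsymbol\Phi_i(\boldsymbol h)\,\boldsymbol v(\pi(i)),\tag{2.1}$$

where $\boldsymbol g:\mathbb R^D\to\mathbb R^D$ and $\boldsymbol\Phi_i:\mathbb R^D\to\mathbb R^{D\times D}$ are arbitrary and may vary with the layer. We call the sum in (2.1) a *read*.

**Remark 2.1.** The usual layer $\boldsymbol h+\boldsymbol W_2\sigma(\boldsymbol W_1\boldsymbol h)$ has this form whenever

$$\boldsymbol W_2=\boldsymbol W_2^0+\sum_i\boldsymbol v(\pi(i))\boldsymbol k_i^\top$$

with $\boldsymbol W_1,\boldsymbol W_2^0,\boldsymbol k_i$ independent of $\pi$. This covers one neuron per fact, as well as Hebbian storage in shared neurons. Gradient descent on $\boldsymbol W_2$ also preserves this form, if the features are fixed and the loss is the squared distance to the targets $\boldsymbol v(\pi(i))$. We impose no sparsity on the activations.

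### 2.2 Autoregressive Generation

Each query $y\in[n]$ is presented as a sequence $\boldsymbol X^{(y)}\in\mathbb R^{D\times N}$. Given a prompt $\boldsymbol P\in\mathbb R^{D\times M}$, generation starts from $[\boldsymbol P,\boldsymbol X^{(y)}]$. At each step, a decoder turns the last output column into a new token, which is appended. The decoder may be the identity, as in Wang and Lin [2025], or it may select or sample a word. After $K\ge1$ steps, a readout maps the generated tokens to an answer in $[n]$.

### 2.3 Prompt Tuning

The *reversal accuracy* $\mathrm{Acc}_K(\pi,\boldsymbol P)$ is the probability that the answer equals $\pi^{-1}(y)$, for uniform $y$ and over any sampling. Accuracy $1$ means that the reversed dataset is memorized. The prompt may depend on $\pi$ in any way.

## 3 Prompt Tuning Transformers for Data Reversal

For an integer $b\ge1$, let $\mathbb Q_b$ be the set of multiples of $2^{-b}$ in $[-2^b,2^b]$.

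**Assumption 3.1.**

1. The attention layers, the maps $\boldsymbol g,\boldsymbol\Phi_i,\boldsymbol v$, the query sequences, the decoder and the readout do not depend on $\pi$.
2. The entries of $\boldsymbol\Phi_i(\boldsymbol h)$, $\boldsymbol v(y)$ and $\boldsymbol P$ belong to $\mathbb Q_b$.

Hidden states and attention may still use exact real arithmetic. We first record the counting bound for a backbone that stores nothing.

**Proposition 3.1.** *Suppose that Assumption 3.1 holds, all $\boldsymbol\Phi_i$ vanish, and decoding is deterministic. If prompts of length at most $M$ reach accuracy $1$ for half of all permutations, then $M=\Omega(n\log n/(bD))$, regardless of $K$.*

Indeed, there are at most $2^{(2b+2)DM+1}$ prompts, and each serves at most one of the $n!$ permutations. Once the facts are stored, generation steps can replace prompt tokens.

**Proposition 3.2.** *For every $n$, there is a backbone satisfying Assumption 3.1 with $L=4$, $D=6\lceil\log_2n\rceil+3$, $b=N=1$ and one ReLU or Softmax head, such that for every permutation $\pi$:*

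1. *with the empty prompt, the first token generated on input $x$ encodes $\pi(x)$;*
2. *for each $K\in[n]$, some prompt of length $M\le2n/K$ has $\mathrm{Acc}_K(\pi,\boldsymbol P)=1$.*

The construction is in Appendix B. The model follows the cycle $y,\pi(y),\pi^2(y),\dots$, and the prompt supplies backward shortcuts that bring it back to $y$ within $K$ steps. Our main theorem shows that no other backbone with linear memory does substantially better.

**Theorem 3.1.** *There is an absolute constant $c$ with the following property. Fix $M\ge0$, $K\ge1$ and a backbone satisfying Assumption 3.1. Put $B=D(b+\log_2(nD))$. For all but a $1/n$ fraction of permutations $\pi$, every prompt $\boldsymbol P$ of length at most $M$ satisfies*

$$\mathrm{Acc}_K(\pi,\boldsymbol P)\le c\left(\frac{(M+1)(N+K)\,L^2B^5}{n}\right)^{1/8}.\tag{3.1}$$

The proof is in Appendix C. Together with Proposition 3.2, it determines the trade-off.

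**Corollary 3.1.** *Fix $\alpha\in(0,1]$ and suppose that $D,L,b,N\le(\log n)^{O(1)}$. Under Assumption 3.1, reaching accuracy $\alpha$ for more than a $1/n$ fraction of permutations requires*

$$(M+1)K=\tilde\Omega(n).$$

*For every $K\le n$, the backbone of Proposition 3.2 reaches accuracy $1$ for all permutations with $(M+1)K\le3n$.*

In this regime, a model that answers immediately needs $\tilde\Omega(n)$ prompt tokens. Up to logarithmic factors, that is the cost of listing the reversed facts from scratch. A model with a polylogarithmic prompt needs $\tilde\Omega(n)$ steps, which is the cost of exhaustive search.

**Remark 3.1.** Appendix C.2 gives three extensions of (3.1).

- *Real weights.* The entries of $\boldsymbol\Phi_i$ and $\boldsymbol v$ may be arbitrary reals in $[-2^b,2^b]$, provided that each read is stochastically rounded to multiples of $2^{-b}$.
- *Shared attributes.* Replace $\pi$ by a uniformly random map $[n]\to[n']$ with fibers of equal size, and accept any preimage as an answer. The bound holds with denominator $n'$.
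- *No mask.* For unmasked attention, it holds with $K(M+N+K)$ in place of $N+K$.

**Remark 3.2.** Some restriction on storage is necessary. If the rows of $\boldsymbol W_1$ may depend on $\pi$, the backbone can store the inverse directly. Similarly, when the facts appear in the context, attention can use the answers as keys. This agrees with the observation of Berglund et al. [2024] that models do reverse facts given in context.

## 4 Inverting Permutations with Linear Queries

Let $G$ be a finite abelian group, let $w=\log_2|G|$, and let $v:[n]\to G$ be any injection. A *table* is an element of $G^n$. The table of $\pi$ is $F(\pi)=(v(\pi(1)),\dots,v(\pi(n)))$. A *linear query* is a group homomorphism $G^n\to G$. Looking up one entry is a special case.

**Definition 4.1.** A *$T$-query inverter* receives $y\in[n]$, makes at most $T$ adaptive linear queries to a table $F$, and outputs $x\in[n]$. It may be randomized, and its computation is unrestricted. It *succeeds* if $F_x=v(y)$. Its *accuracy* on $F$ is its success probability for uniform $y$.

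An advice string of $S$ bits selects one of $2^S$ inverters after seeing $\pi$.

**Theorem 4.1.** *Let $S,T\ge1$ be integers, and fix any $2^S$ inverters with $T$ queries. With probability at least $1-2^{-S}$ over a uniform permutation $\pi$, all of them have accuracy at most*

$$40\,(STw^4/n)^{1/8}$$

*on $F(\pi)$.*

The proof, in Appendix D, takes $r$ permutations that place $y$ at different positions. It modifies their tables into one common table, which contains $v(y)$ at all $r$ positions. If the inverter rarely notices the modification, it can be right for only about one of the $r$ permutations. Modifications accumulate over repeated instances, so we work with a larger class of distributions.

**Definition 4.2.** An *$m$-corrupted table* is generated as follows. Fix $X,U\subseteq[n]$ with $|X|=|U|\ge n-m$, and fix arbitrary entries outside $X$. Draw a uniform bijection $\pi:X\to U$ and put $F(\pi)_x=v(\pi(x))$ for $x\in X$.

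For a family $\mathcal C$ of disjoint sets of tables and random tables $Z,Z'$, define

$$\mathrm d(Z,Z')=\sum_{C\in\mathcal C}\big(\Pr[Z\in C]-\Pr[Z'\in C]\big)^+ .$$

Replacing $Z$ by $Z'$ lowers the probability of any union of members of $\mathcal C$ by at most $\mathrm d(Z,Z')$. The family need not cover $G^n$, so $\mathrm d$ need not be symmetric.

The first lemma says that exchanging two typical values is hard to notice among other random exchanges.

**Lemma 4.1.** *Let $F(\pi)$ be a corrupted table. Suppose that $|\mathcal C|\le R$, and let $\mu=\Pr[F(\pi)\in\bigcup\mathcal C]$. Let $\tau_0,\dots,\tau_q$ be an exchangeable random sequence of disjoint transpositions of $U$, independent of $\pi$. Let $\xi$ be the product of a uniformly random subset of $\tau_1,\dots,\tau_q$. Then*

$$\mathbb E\,\mathrm d\big(F(\xi\pi),F(\xi\tau_0\pi)\big)\le\mu\sqrt{\frac{2\ln(R/\mu)}{q+1}} .$$

*Here $\mathrm d$ is computed over the random subset only, and the right side is $0$ if $\mu=0$.*

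The second lemma uses linearity. Changes that are hard to notice can be added and subtracted, even if the result is no longer the table of a permutation.

**Lemma 4.2.** *Suppose that each member of $\mathcal C$ is a coset of some subgroup of $G^n$. Let $\beta=\beta_1+\dots+\beta_p$ be a sum of independent random tables. For fixed tables $f,f'$, define*

$$\mathrm d^a(f,f')=\mathbb E\,\mathrm d(f+\beta,f'+\beta),$$

*where $\mathrm d$ is computed over $\beta_a$ and the expectation is over the other summands. Then, for all tables $f,t,t_1,\dots,t_p$ and all $a\ne a'$,*

$$\mathrm d\Big(f+\beta,\ f+\sum_at_a+\beta\Big)\le\sum_a\mathrm d^a(f,f+t_a),\tag{4.1}$$

$$\mathrm d^a(f,f-t)\le\mathrm d^{a'}(f,f+t)+\mathrm d^a(f+t,f).\tag{4.2}$$

The last lemma lets us assemble a copy of $v(y)$ from other values, whatever the encoding.

**Lemma 4.3.** *Among any $\ell+1<n$ distinct elements of $[n]$, all but at most $2w$ elements $y$ satisfy a relation*

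$$v(y)=\sum_{s=1}^{\ell}\eta_sv(u_s),\qquad\eta_s\in\{-1,0,1\},\qquad\sum_s\eta_s=1,\tag{4.3}$$

*where $u_1,\dots,u_\ell$ are the other elements.*

The three lemmas are proved in Appendix E.

## 5 Conclusion

At low precision, prompt length can still be traded for generation time when the prompt directs the model to facts it already holds. For reversing a linear memory of polylogarithmic embedding size, depth and precision, the product of the two resources is $\tilde\Theta(n)$. Dense activations, designed embeddings and continuous intermediate tokens change only the logarithmic factors.

**Limitations:** Theorem 3.1 becomes vacuous at embedding size around $n^{1/5}$. It therefore concerns memories that are much larger than the residual stream is wide. We have not optimized this exponent or the exponent $1/8$. The theorem does not cover prompts of unlimited precision, or hidden features trained on the labels. Proposition 3.2 uses a designed backbone and does not show that gradient descent finds the prompt.

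# Appendix

## A Notation Table

| Symbol | Meaning |
|---|---|
| $n,\ M,\ N,\ K$ | Numbers of facts, prompt tokens, query tokens and generation steps |
| $D,\ L,\ b$ | Embedding size, depth and precision |
| $S,\ T,\ w$ | Advice bits, number of linear queries and bits per answer |
| $\sigma_R(x),\ x^+$ | $\max\{x,0\}$ |
| $\tau\pi$ | The composition $\tau\circ\pi$, so $\tau$ acts on values |
| $\tilde O,\ \tilde\Omega,\ \tilde\Theta$ | Bounds up to factors polylogarithmic in $n$ |

## B Construction of Prompts

*Proof of Proposition 3.2.* **Step 1: Shortcuts.** We follow Hellman [1980]. On each cycle of $\pi$ of length $\lambda>K$, mark $\lceil\lambda/K\rceil\le2\lambda/K$ points so that consecutive marks are at most $K$ apart. The number of marks is $M\le\min\{n,2n/K\}$.

For a marked point $s$, let $J(s)$ be the preceding mark on its cycle. For other points, let $J(s)=s$. The map $\pi\circ J$ cyclically permutes each arc $\pi(J(s)),\dots,s$ ending at a mark, and it agrees with $\pi$ on unmarked cycles. Hence all its cycles have length at most $K$.

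**Step 2: Tokens.** Let $m=\lceil\log_2n\rceil$ and fix an injection $\mathrm{bin}:[n]\to\{\pm1\}^m$. A token has six blocks $\mathsf y,\mathsf z,\mathsf z',\mathsf a,\mathsf k,\mathsf j\in\mathbb R^m$, two scalars $\mathsf p,\mathsf e$, and a coordinate equal to $1$. Unspecified entries are zero.

The query token has $\mathsf y=\mathsf z=\mathrm{bin}(y)$. Each mark $s$ contributes a prompt token with

$$\mathsf k=\mathrm{bin}(s),\qquad\mathsf j=\mathrm{bin}(J(s))-\mathrm{bin}(s),\qquad\mathsf p=1 .$$

The decoder is the identity, and the readout decodes the block $\mathsf a$ of the last token.

**Step 3: Layers.** Only the first layer uses attention. Linear updates are implemented through $x=\sigma_R(x)-\sigma_R(-x)$. Suppose that the current token has $\mathsf z=\mathrm{bin}(s)$.

*Layer 1.* The head gives position $t$ the score $\langle\mathsf k_t,\mathsf z\rangle-(m-1)\mathsf p_t$ and adds the weighted values $\mathsf j_t$ to $\mathsf z$. The score is $1$ at the prompt token for $s$, if there is one. It is at most $-1$ at other prompt tokens and $0$ elsewhere. ReLU attention therefore gives $\mathsf z=\mathrm{bin}(J(s))$ exactly.

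For Softmax, multiply the scores by $\ln(24n)$. There are at most $2n$ positions, so those with nonmaximal score have total weight at most $1/12$. Each coordinate of $\mathsf z$ then has error at most $1/3$. The feed-forward layer removes this error by replacing $\mathsf z$ with $\sigma_R(2\mathsf z+1)-\sigma_R(2\mathsf z-1)-1$.

*Layer 2.* Let $\boldsymbol v(y)$ have $\mathrm{bin}(y)$ in the block $\mathsf z'$ and zeros elsewhere. Take

$$\boldsymbol\Phi_i=\sigma_R\big(\langle\mathrm{bin}(i),\mathsf z\rangle-(m-1)\big)\boldsymbol I,$$

rounded to $\mathbb Q_1$. The rounding has no effect on our tokens. Only the neuron $i=J(s)$ is active, so $\mathsf z'=\mathrm{bin}(\pi(J(s)))$.

*Layer 3.* Set $\mathsf e=\|\mathsf z'-\mathsf y\|_1$. This is $0$ if $\pi(J(s))=y$ and at least $2$ otherwise.

*Layer 4.* Add $\sigma_R(\mathsf z-\mathsf a-\mathsf e)-\sigma_R(\mathsf a-\mathsf z-\mathsf e)$ to $\mathsf a$, coordinatewise. This copies $\mathsf z$ to $\mathsf a$ if $\mathsf e=0$ and does nothing otherwise. At the same time, replace $\mathsf z$ by $\mathsf z'$ and clear $\mathsf z'$ and $\mathsf e$.

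**Step 4: Correctness.** Each step applies $\pi\circ J$ to the entity in $\mathsf z$. With the empty prompt it applies $\pi$, which proves the first claim. With the prompt above, the entity returns to $y$ within $K$ steps. Every such return sets $\mathsf a=\mathrm{bin}(\pi^{-1}(y))$, and no other step changes $\mathsf a$. $\square$

## C Proofs of Section 3

### C.1 Proof of Theorem 3.1

**Step 1: Reads are linear queries.** Set

$$Q=2nD2^{4b}+1,\qquad G=\mathbb Z_Q^{D+1},\qquad v(y)=(2^b\boldsymbol v(y),y)\bmod Q .$$

Then $v$ is injective and $w=\log_2|G|=O(B)$. For a fixed hidden state $\boldsymbol h$, the map

$$F\mapsto\Big(\sum_i2^b\boldsymbol\Phi_i(\boldsymbol h)(F_i)_{1:D},\ 0\Big)$$

is a linear query. On $F(\pi)$, it returns the residue of $2^{2b}$ times the read. That vector has integer entries of absolute value at most $nD2^{4b}<Q/2$. The read is therefore recovered exactly from the centered residues.

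**Step 2: Advice.** The advice records the prompt and the results of the at most $ML$ reads at prompt positions. By causality, these results depend on neither the query nor the generated tokens. The record fits in $S=\lceil c_1(M+1)LB\rceil$ bits for an absolute constant $c_1\ge1$. In particular, $S\ge\log_2n$.

**Step 3: Simulation.** Given an advice string and $y$, an inverter first reconstructs all hidden states at prompt positions, without queries. It then simulates the remaining positions in order, using one linear query per read. Causality ensures that each position is evaluated only once, so $T=L(N+K)$ queries suffice.

By Assumption 3.1, all other operations are independent of $\pi$. The simulation is defined on every table, because any query answer can be interpreted through its centered residues. Malformed advice strings are assigned arbitrary inverters.

For every $\pi$ and $\boldsymbol P$, the corresponding advice gives an inverter whose accuracy on $F(\pi)$ is $\mathrm{Acc}_K(\pi,\boldsymbol P)$. Theorem 4.1 now gives (3.1), with failure probability at most $2^{-S}\le1/n$. $\square$

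### C.2 Proof of Remark 3.1

*Real weights.* Truncate the entries of $\boldsymbol\Phi_i$ and $\boldsymbol v$ to $\mathbb Q_{b'}$. At a given hidden state, each coordinate of the read changes by at most $2nD2^{b-b'}$. The law of its stochastic rounding changes by at most $2^b$ times this amount in total variation. Coupling the roundings in order shows that the accuracy changes by at most

$$2nD^2L(M+N+K)2^{2b-b'}.$$

We may assume $L,M,N,K\le n$, since (3.1) is otherwise trivial. Then some $b'=O(b+\log(nD))$ makes the change at most $1/n$. After conditioning on the roundings at prompt positions, the proof above applies to the truncated model. Only the constant $c$ changes.

*Shared attributes.* Write the random map as $\pi\circ\rho$, where $\rho:[n]\to[n']$ is uniform with equal fibers and $\pi$ is an independent uniform permutation of $[n']$. For fixed $\rho$, each read is linear in the table of $\pi$. A correct answer $x$ gives $\rho(x)=\pi^{-1}(y)$. Apply Theorem 4.1 on $[n']$ and average over $\rho$.

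*No mask.* Use the prompt alone as advice, and recompute all positions at each step. This takes at most $LK(M+N+K)$ queries. $\square$

## D Proof of Theorem 4.1

**Proposition D.1.** *Let $k,T\ge1$ be integers and put $\varepsilon=10(kTw^4/n)^{1/8}$. The accuracy $A(\pi)$ of any $T$-query inverter on $F(\pi)$ satisfies $\mathbb E_\pi A(\pi)^k\le\varepsilon^k$.*

To deduce Theorem 4.1, take $k=S$. By Markov's inequality, a given inverter has accuracy above $4\varepsilon$ with probability at most $4^{-S}$. A union bound over the $2^S$ inverters completes the deduction.

*Proof of Proposition D.1.* We may assume $\varepsilon<1$. Set

$$r=\lceil4/\varepsilon\rceil,\quad\ell=\lceil8w/\varepsilon\rceil,\quad p=(r-1)\ell,\quad q=\lfloor n/(4p)\rfloor,\quad R=|G|^{k(T+1)} .$$

Since $w\ge1$ and $n=10^8kTw^4/\varepsilon^8$, we have

$$2\le p\le36w/\varepsilon^2,\qquad k(r+\ell)\le\varepsilon n/8,\qquad\ln(R/\varepsilon^k)\le3kTw.\tag{D.1}$$

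The last inequality uses $1/\varepsilon\le n\le2^w$. We prove the following by induction on $j=0,\dots,k$.

> **Claim.** Run any $j$ deterministic $T$-query inverters on one $(k-j)(r+\ell)$-corrupted table, with independent uniform targets. All of them succeed with probability at most $\varepsilon^j$.

The case $j=k$ proves the proposition. Indeed, $\mathbb EA(\pi)^k$ is the probability that $k$ independent runs on the same table all succeed, and we may condition on their internal randomness.

The case $j=0$ is trivial. Let $j\ge1$, put $m=(k-j)(r+\ell)$, and let $F(\pi)$ be $m$-corrupted, with $\pi:X\to U$. Write $\mathbf y$ for the first $j-1$ targets and $y$ for the last.

**Step 1: A family of cosets.** Let $E_{\mathbf y}\subseteq G^n$ be the set of tables on which the first $j-1$ inverters succeed. Put $\mu_{\mathbf y}=\Pr_\pi[F(\pi)\in E_{\mathbf y}]$. An $m$-corrupted table is also $(m+r+\ell)$-corrupted, so induction gives

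$$\mathbb E\,\mu_{\mathbf y}\le\varepsilon^{j-1}.\tag{D.2}$$

Run all $j$ inverters in order. After each of the first $j-1$, look up the entry that it outputs. This is a decision tree with at most $k(T+1)$ linear queries, so it has at most $R$ leaves.

The tables reaching a leaf solve a system of linear equations. They therefore form a coset, unless there are none. Each leaf also determines whether the first $j-1$ runs succeed. Hence the leaves contained in $E_{\mathbf y}$ partition it into a family $\mathcal C$ of cosets. Label each coset by the output of the last inverter. This labeled family depends only on $\mathbf y$ and $y$.

**Step 2: Auxiliary values.** If $y\in U$, draw the following uniformly without replacement from $U\setminus\{y\}$, independently of $\pi$ and $\mathbf y$:

- values $z_1,\dots,z_{r-1}$ and $u_1,\dots,u_\ell$;
- for each of the $p$ indices $a=(i,s)\in[r-1]\times[\ell]$, a set $\mathcal M_a$ of $q$ pairs, regarded as transpositions.

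There are enough values because $m+r+\ell+2pq\le n/8+n/2$. Put $z_0=y$, and call the $z_i$ and $u_s$ *special*.

Call the draw *good* if $y\in U$, no fixed entry equals $v(y)$, and a relation (4.3) holds. The first two conditions exclude at most $2m$ targets. Given $y\in U$, the values $y,u_1,\dots,u_\ell$ are exchangeable. Lemma 4.3 therefore gives

$$\Pr[\text{not good}]\le\frac{2m}n+\frac{2w}{\ell+1}\le\frac\varepsilon2 .$$

Goodness is independent of $(\pi,\mathbf y)$. By (D.2),

$$\Pr[\text{all succeed and the draw is not good}]\le\varepsilon^j/2.\tag{D.3}$$

**Step 3: One table for $r$ bijections.** Fix $\mathbf y$ and a good draw. Choose the coefficients in (4.3) as a function of the draw alone. For $a=(i,s)$, let $\tau_a$ exchange $z_i$ and $u_s$. Define

$$H(\pi)=F(\pi)+\sum_{a=(i,s)}\eta_s\big(F(\tau_a\pi)-F(\pi)\big).\tag{D.4}$$

For $i\ge1$, its entry at $\pi^{-1}(z_i)$ is

$$v(z_i)+\sum_s\eta_s\big(v(u_s)-v(z_i)\big)=v(y).$$

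Its entry at $\pi^{-1}(z_0)$ is also $v(y)$. Its entry at $\pi^{-1}(u_s)$ is $v(u_s)+\eta_s\sum_{i\ge1}(v(z_i)-v(u_s))$. All other entries agree with $F(\pi)$.

Let $\pi_i$ be $\pi$ with the values $y$ and $z_i$ exchanged, so that $\pi_0=\pi$. The formulas above show that

$$H(\pi_0)=H(\pi_1)=\dots=H(\pi_{r-1}),\tag{D.5}$$

although the $r$ positions $\pi_i^{-1}(y)=\pi^{-1}(z_i)$ are distinct.

Independently for each $a$, let $\xi_a$ be the product of a uniformly random subset of $\mathcal M_a$. Put

$$\xi=\prod_a\xi_a,\qquad\beta_a=F(\xi_a\pi)-F(\pi),\qquad\beta=\sum_a\beta_a .$$

Given $\pi$, the $\beta_a$ are independent. The pairs are disjoint and avoid the special values. Consequently, permuting the special values leaves every $\beta_a$ unchanged, and

$$F(\pi)+\beta=F(\xi\pi),\qquad H(\pi)+\beta=H(\xi\pi).$$

Let $W(\pi)$ be the probability over $\xi$ that $F(\pi)+\beta$ lies in a member of $\mathcal C$ labeled $\pi^{-1}(y)$. The bijection $\xi\pi$ is uniform and has the same preimage of $y$ as $\pi$. Since the draw is good, $\mathbb E_\pi W(\pi)$ is the conditional probability that all $j$ runs succeed.

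Put $\Delta(\pi)=\mathrm d(F(\pi)+\beta,H(\pi)+\beta)$. By (D.5), and because the $r$ labels are distinct,

$$\sum_{i=0}^{r-1}W(\pi_i)\le\Pr_\xi[H(\xi\pi)\in E_{\mathbf y}]+\sum_{i=0}^{r-1}\Delta(\pi_i).$$

Each $\pi_i$ is uniform, so

$$\mathbb E_\pi W(\pi)\le\frac1r\Pr_\pi[H(\pi)\in E_{\mathbf y}]+\mathbb E_\pi\Delta(\pi).\tag{D.6}$$

Given the positions of the special values, $H(\pi)$ is an $(m+r+\ell)$-corrupted table. Its distribution does not depend on $\mathbf y$. By induction, the first term on the right of (D.6) has average over $\mathbf y$ at most

$$\varepsilon^{j-1}/r\le\varepsilon^j/4.\tag{D.7}$$

**Step 4: The modification is rarely noticed.** For any two indices $\bar a,a$, define

$$\theta(\bar a,a)=\mathbb E_\pi\,\mathrm d^{\bar a}\big(F(\pi),F(\tau_a\pi)\big).$$

For each $a$, fix in advance an index $a'\neq a$. Apply (4.1) to the summands of (D.4), and average over $\pi$.

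- A summand with $\eta_s=0$ contributes nothing.
- A summand with $\eta_s=1$ contributes $\theta(a,a)$.
- By (4.2), a summand with $\eta_s=-1$ contributes at most $\theta(a',a)+\mathbb E_\pi\mathrm d^a(F(\tau_a\pi),F(\pi))$. Substituting $\tau_a\pi$ for $\pi$ shows that the last term equals $\theta(a,a)$.

Thus

$$\mathbb E_\pi\Delta(\pi)\le\sum_a\big(\theta(a,a)+\theta(a',a)\big).\tag{D.8}$$

The right side is nonnegative and does not involve the coefficients $\eta_s$. We may therefore average it over all draws with $y\in U$, whether good or not.

In $\theta(\bar a,a)$, absorb the exchanges from all sets other than $\mathcal M_{\bar a}$ into the uniform bijection $\pi$. This gives

$$\theta(\bar a,a)=\mathbb E_\pi\,\mathrm d\big(F(\xi_{\bar a}\pi),F(\xi_{\bar a}\tau_a\pi)\big).$$

Given $\mathbf y$ and $y$, the family $\mathcal C$ is fixed, and $\tau_a$ is exchangeable with the $q$ transpositions in $\mathcal M_{\bar a}$. Lemma 4.1 bounds the conditional mean of $\theta(\bar a,a)$ by $\mu_{\mathbf y}\sqrt{2\ln(R/\mu_{\mathbf y})/(q+1)}$.

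The function $x\sqrt{\ln(R/x)}$ is concave and increasing on $[0,1]$, since $R\ge2$. Use Jensen's inequality, (D.2), (D.1) and $q+1\ge n/(4p)$. The total contribution of (D.8) is then at most

$$2p\,\varepsilon^{j-1}\sqrt{\frac{6kTw}{q+1}}\le\varepsilon^{j-1}\sqrt{\frac{96p^3kTw}{n}}\le\varepsilon^j\sqrt{\frac{96\cdot36^3}{10^8}}<\frac{\varepsilon^j}4.\tag{D.9}$$

**Step 5: Combining the bounds.** The contributions (D.3), (D.7) and (D.9) sum to at most $\varepsilon^j$. This proves the claim. $\square$

## E Supporting Lemmas

*Proof of Lemma 4.1.* We use the level-one inequality [O'Donnell, 2014], whose short proof we include. Fix the transpositions. For $\zeta\in\{0,1\}^{q+1}$, write $\tau^\zeta=\prod_i\tau_i^{\zeta_i}$. Let

$$A_{\pi,C}=\{\zeta:F(\tau^\zeta\pi)\in C\},$$

and let $\alpha_{\pi,C}$ be its density. With $\tau_i$ in the role of $\tau_0$, the quantity to be bounded is

$$e_i=\mathbb E_\pi\sum_C\big(\Pr[A_{\pi,C}\mid\zeta_i=0]-\Pr[A_{\pi,C}\mid\zeta_i=1]\big)^+ .$$

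Replacing $\pi$ by $\tau_i\pi$ exchanges the two probabilities. Hence

$$e_i=\mathbb E_\pi\sum_C\big|\mathbb E_\zeta[(-1)^{\zeta_i}\mathbf 1_{A_{\pi,C}}]\big|.$$

Let $A$ have density $\alpha>0$, and let $Z=\sum_i\pm(-1)^{\zeta_i}$ with any fixed signs. For $\lambda>0$, Jensen's inequality gives

$$e^{\lambda\mathbb E[Z\mid A]}\le\mathbb Ee^{\lambda Z}/\alpha\le e^{\lambda^2(q+1)/2}/\alpha .$$

Optimizing over $\lambda$ and the signs yields

$$\sum_i\big|\mathbb E[(-1)^{\zeta_i}\mathbf 1_A]\big|\le\alpha\sqrt{2(q+1)\ln(1/\alpha)} .$$

Pad $\mathcal C$ with empty sets until it has $R$ members. The mean of $\alpha_{\pi,C}$ over $\pi$ and $C$ is then $\mu/R$. Concavity of $\alpha\sqrt{\ln(1/\alpha)}$ gives

$$\sum_ie_i\le\mu\sqrt{2(q+1)\ln(R/\mu)} .$$

By exchangeability, all $q+1$ terms have the same expectation over the transpositions. $\square$

*Proof of Lemma 4.2.* Let $\Lambda_C$ be the subgroup of which $C$ is a coset. Let $\Omega$ consist of all tuples $\omega=(C,\gamma_1,\dots,\gamma_p)$ with $C\in\mathcal C$, $\gamma_a\in G^n/\Lambda_C$ and $f+\sum_a\gamma_a=C$. For $\mathbf t=(t_1,\dots,t_p)$, define a measure on $\Omega$ by

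$$P_{\mathbf t}(\omega)=\prod_a\Pr[\beta_a+t_a\in\gamma_a].$$

By independence, its total mass on the tuples that begin with $C$ is $\Pr[f+\sum_at_a+\beta\in C]$.

Write $t^{(a)}$ for the vector with $t$ in coordinate $a$ and zeros elsewhere. Given $C$ and the other classes, $\gamma_a$ is determined. Summing over those other classes amounts to averaging over the other summands of $\beta$. Therefore, with $f'=f+\sum_it_i$,

$$\sum_\omega\big(P_{\mathbf t}(\omega)-P_{\mathbf t+t^{(a)}}(\omega)\big)^+=\mathrm d^a(f',f'+t).\tag{E.1}$$

Define

$$\rho_a(\omega,t)=\frac{\Pr[\beta_a+t\in\gamma_a]}{\Pr[\beta_a\in\gamma_a]},$$

with value $1$ when the denominator vanishes. On the support of $P_0$, we have $P_{\mathbf t}=P_0\prod_a\rho_a(\cdot,t_a)$. Also, $(1-\prod_a\rho_a)^+\le\sum_a(1-\rho_a)^+$ for nonnegative numbers. The left side of (4.1) is therefore at most

$$\sum_\omega(P_0-P_{\mathbf t})^+\le\sum_a\sum_\omega P_0(\omega)\big(1-\rho_a(\omega,t_a)\big)^+ .$$

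By (E.1), this is the right side of (4.1).

For (4.2), put $\chi(\omega)=(1-\rho_a(\omega,-t))^+\in[0,1]$. Then

$$\sum_\omega P_0\,\chi\le\sum_\omega\big(P_0-P_{t^{(a')}}\big)^++\sum_\omega P_{t^{(a')}}\,\chi .$$

Since $a'\ne a$, the measures $P_0$ and $P_{t^{(a')}}$ have the same $a$-th factor. By (E.1), the three sums equal $\mathrm d^a(f,f-t)$, $\mathrm d^{a'}(f,f+t)$ and $\mathrm d^a(f+t,f)$, respectively. $\square$

*Proof of Lemma 4.3.* This is the usual count for sets with distinct subset sums. Let $I$ be the set of elements with no relation. Suppose that two distinct subsets of $I$ have the same size and the same sum under $v$. Removing their intersection gives disjoint nonempty sets $A,A'$ with the same two properties. For $y\in A$,

$$v(y)=\sum_{u\in A'}v(u)-\sum_{u\in A\setminus\{y\}}v(u)$$

is then a relation of the form (4.3), a contradiction. So a subset of $I$ is determined by its size and its sum. Hence $2^{|I|}\le(|I|+1)|G|\le n|G|\le|G|^2$, which gives $|I|\le2w$. $\square$
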